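\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hbbeta}{\widehat{\boldsymbol{\beta}}}
\newcommand{\hbt}{\widehat{\mathbf{t}}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\tr}{\mathrm{tr}}

\title{A short proof of the generalized BIC expansion\\ in misspecified models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Bayesian information criterion (GBIC) of Lv and Liu rests on an
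expansion of the log-marginal likelihood in misspecified generalized linear
models. We derive this expansion from one inequality, which compares the
likelihood with a Gaussian function on the whole parameter space. Maximizing in
the inequality gives the maximum likelihood, and integrating it gives the
marginal likelihood. No preliminary theory of the estimator is needed. The same
inequality yields the expansions behind the criteria $\mathrm{GBIC}_p$ and
GAIC, and all three results hold under weaker conditions than the original
ones. We also make explicit a normalization of the prior density that the
original proof uses, and show by example that it cannot be omitted.
\end{abstract}

\section{Introduction} \label{sec1}

Suppose that independent responses $Y_1,\dots,Y_n$ are observed along with
deterministic covariates, and that several generalized linear models (GLMs),
each using a subset of the covariates, are to be compared. The Bayesian
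principle ranks the models by marginal likelihood and leads to the BIC of
Schwarz (1978). The Kullback--Leibler (KL) divergence principle leads to the
AIC of Akaike (1973) and to its modification by Takeuchi (1976). Lv and Liu
(2014) expanded both principles without assuming that any candidate model is
correct. Their main result, Theorem 1 of that paper, is the expansion of the
log-marginal likelihood that defines the GBIC. Their Theorems 2 and 3 give the
companion criteria $\mathrm{GBIC}_p$ and GAIC.

The original proof first localizes the quasi-maximum likelihood estimator
(QMLE) by a consistency theorem. It then expands about that random point,
brackets the local integral between two Gaussian integrals, bounds the tail
integrals, and compares the resulting determinants. Shorter arguments based on
convexity are known in related settings. For independent and identically
distributed data, Hjort and Pollard (1993, proof of Theorem 4.2) evaluate the
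integral from their limit theory for the estimator and a dominated convergence
lemma for random functions. Rossell and Rubio (2019) apply that lemma to
Laplace approximations in misspecified models. Brunel (2026, proof of Theorem
2) centers at the population parameter, bounds the normalizing constant of a
log-concave posterior from above and below, and appeals to a separate theorem
for the estimator. The arguments of Hjort and Pollard and of Brunel are the
closest to ours. Other versions of the Laplace approximation under
misspecification appear in Eguchi (2016), Demirkaya et al.\ (2018),
Bhattacharya and Pati (2020), and Miller (2021).

Here we treat the maximum and the integral together. In a GLM, the likelihood
ratio is a deterministic log-concave function multiplied by the exponential of
a random linear form. The deterministic factor converges to a Gaussian function
in every exponentially weighted supremum norm, and the weight absorbs the
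random factor. Thus the parameter space is divided only once, in a pointwise
estimate that involves no data. The proof of the GBIC expansion uses Taylor's
theorem, the definition of convexity, and Markov's inequality. It needs no
consistency theorem, no lemma on random convex functions or their minimizers,
and no estimate of the tail integral of the likelihood.

The ingredients have precedents. The linear lower bound for a convex function
outside a ball is used by both Hjort and Pollard (1993) and Brunel (2026).
Convergence of log-concave densities in exponentially weighted norms is due to
Cule and Samworth (2010, Proposition 2); see also Schuhmacher, H\"usler and
D\"umbgen (2011). We prove directly the elementary unnormalized case that we
need. Spokoiny (2022) makes systematic use of the linearity of the random part
of the log-likelihood. Deriving both likelihood and Bayesian asymptotics from
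the local likelihood ratio is the method of Ibragimov and Has'minskii (1981).
Our contribution is the short proof obtained by combining these ideas.

Section \ref{sec2} sets up the notation and Section \ref{sec3} states the
expansions. The conditions and the key inequality are in Section \ref{sec4}.
Section \ref{sec5} gives the example on the normalization of the prior, and
Section \ref{sec6} closes with some remarks. The Appendix contains complete
proofs.

\section{Misspecified models and model selection principles} \label{sec2}

\subsection{The quasi-likelihood} \label{sec2.1}

We follow the notation of Lv and Liu (2014). Fix a model $\fM$ whose size
$d=|\fM|$ does not depend on $n$, with $n\times d$ design matrix
$\bX=(\bx_1,\dots,\bx_n)^T$, and write $\bY=(Y_1,\dots,Y_n)^T$. The
quasi-log-likelihood of the working GLM $F_n$ and its mean under the true
distribution are
\[
\ell_n(\bY,\bbeta)=\bY^T\bX\bbeta-\sum_{i=1}^n b(\bx_i^T\bbeta),
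\qquad \eta_n(\bbeta)=E\ell_n(\bY,\bbeta),\qquad \bbeta\in\mathbb{R}^d .
\]
We have omitted a term free of $\bbeta$, which would enter both sides of each
expansion equally. Let $\bbeta_{n,0}$ be the maximizer of $\eta_n$, that is,
the parameter closest to the truth in KL divergence. The QMLE $\hbbeta_n$ is
the maximizer of $\ell_n(\bY,\cdot)$. For samples with no maximizer we put
$\hbbeta_n=\bbeta_{n,0}$. Define
\[
\bA_n(\bbeta)=\sum_{i=1}^n b''(\bx_i^T\bbeta)\bx_i\bx_i^T,\quad
\bA_n=\bA_n(\bbeta_{n,0}),\quad
\bB_n=\mathrm{cov}(\bX^T\bY),\quad
\bH_n=\bA_n^{-1}\bB_n .
\]
The Hessian of both $\ell_n(\bY,\cdot)$ and $\eta_n$ is $-\bA_n(\bbeta)$. The
conditions of Lv and Liu presuppose that $\bbeta_{n,0}$ exists and that $\bB_n$
is finite and positive definite, and so do ours. We write $\|\cdot\|$ for the
Euclidean and operator norms, $|\bA|$ for a determinant, and $\succeq$ for the
positive semidefinite order.

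\subsection{The two principles} \label{sec2.2}

Give the model prior probability $\alpha_\fM>0$ and its parameter a prior
distribution $\mu_\fM$. Both may depend on $n$. The Bayesian principle selects
the model with the largest value of
\[
S(\bY,\fM;F_n)=\log\int\alpha_\fM\exp\{\ell_n(\bY,\bbeta)\}\,d\mu_\fM(\bbeta).
\]
Bounds on a prior density depend on the reference measure, so we write
\begin{equation} \label{prior}
d\mu_\fM(\bbeta)=\kappa_n\,\pi_n(\bbeta)\,d\bbeta
\end{equation}
with a deterministic $\kappa_n>0$, and place the bounds on $\pi_n$. If
$\kappa_n=1$, then $\pi_n$ is the Lebesgue density of $\bbeta$. If
$\kappa_n=|n^{-1}\bB_n|^{1/2}$, then $\pi_n(\bbeta)$ is the Lebesgue density of
the standardized parameter $h(\bbeta)=(n^{-1}\bB_n)^{1/2}\bbeta$, evaluated at
$h(\bbeta)$.

The KL divergence of the working model from the truth is $-\eta_n(\bbeta)$ plus
a constant. The KL divergence principle therefore favors large values of
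$\eta_n(\hbbeta_n)$, and the expected excess divergence due to estimation is
\[
D=E\{\eta_n(\bbeta_{n,0})-\eta_n(\hbbeta_n)\}.
\]

\section{Asymptotic expansions of the two principles} \label{sec3}

\subsection{Generalized BIC} \label{sec3.1}

\begin{theorem} \label{thm1}
Assume Conditions \ref{cond1}--\ref{cond3} of Section \ref{sec4.1}. Then
$\ell_n(\bY,\cdot)$ has a unique maximizer with probability tending to one, and
\begin{equation} \label{general}
S(\bY,\fM;F_n)=\ell_n(\bY,\hbbeta_n)-\frac12\log|\bA_n|+\log\kappa_n
+\log\alpha_\fM+\frac d2\log(2\pi)+\log c_n+o_P(1)
\end{equation}
for random variables $c_n\in[c_1,c_2]$. In particular, when
$\kappa_n=|n^{-1}\bB_n|^{1/2}$,
\begin{equation} \label{gbic}
S(\bY,\fM;F_n)=\ell_n(\bY,\hbbeta_n)-\frac d2\log n+\frac12\log|\bH_n|
+\log\alpha_\fM+\frac d2\log(2\pi)+\log c_n+o_P(1).
\end{equation}
\end{theorem}

Expansion (\ref{gbic}) is the conclusion of Theorem 1 of Lv and Liu (2014).
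They describe the remainder as $o(1)$ with probability tending to one, which is
equivalent to $o_P(1)$.

One point in their statement needs correction. Their text introduces the prior
density as that of $\bbeta$, whereas their Lemma 2 evaluates the Gaussian
integrals in the variable $(n^{-1}\bB_n)^{1/2}(\bbeta-\hbbeta_n)$. Their proof
thus takes $\kappa_n=|n^{-1}\bB_n|^{1/2}$, a convention that is explicit in the
later work of Demirkaya et al.\ (2018, Condition 4). Under the literal reading
$\kappa_n=1$, formula (\ref{gbic}) is false in general, as Section \ref{sec5}
shows. Theorem \ref{thm1} settles that reading too: by (\ref{general}), the
term $-\frac12\log|n^{-1}\bB_n|$ must then be added to the right side of
(\ref{gbic}).

\subsection{$\mathrm{GBIC}_p$ and generalized AIC} \label{sec3.2}

The other two criteria involve expectations and so require moment bounds.

\begin{theorem} \label{thm2}
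Assume Conditions \ref{cond1}, \ref{cond2} and \ref{cond4} of Section
\ref{sec4.1}. Then
\begin{equation} \label{gaic}
E\eta_n(\hbbeta_n)=E\ell_n(\bY,\hbbeta_n)-\tr(\bH_n)+o(1)
\qquad\text{and}\qquad D=\frac12\tr(\bH_n)+o(1).
\end{equation}
If also Condition \ref{cond3} holds with $\kappa_n=|n^{-1}\bB_n|^{1/2}$, and
$\alpha_\fM=Ce^{-D}$ with $C$ a normalizing constant, then
\begin{align}
S(\bY,\fM;F_n)={}&\ell_n(\bY,\hbbeta_n)-\frac d2\log n-\frac12\tr(\bH_n)
+\frac12\log|\bH_n| \nonumber\\
&+\frac d2\log(2\pi)+\log(c_nC)+o_P(1), \label{gbicp}
\end{align}
where $c_n\in[c_1,c_2]$.
\end{theorem}

Expansion (\ref{gbicp}) and the first part of (\ref{gaic}) are the conclusions
of Theorems 2 and 3 of Lv and Liu (2014), respectively.

\section{Technical conditions and the key inequality} \label{sec4}

\subsection{Technical conditions} \label{sec4.1}

Put $\bV_n(\bbeta)=\bB_n^{-1/2}\bA_n(\bbeta)\bB_n^{-1/2}$,
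$\bV_n=\bV_n(\bbeta_{n,0})$, and
$N_n(\delta)=\{\bbeta:\|\bB_n^{1/2}(\bbeta-\bbeta_{n,0})\|\le\delta\}$. The
following conditions need only hold for large $n$.

\begin{condition} \label{cond1}
The matrix $\bX$ has rank $d$, and $b''$ exists and is positive on
$\mathbb{R}$.
\end{condition}

\begin{condition} \label{cond2}
There is a constant $c>0$ with $\bV_n\succeq cI_d$. For each fixed $\delta>0$,
\[
\rho_n(\delta)=\sup_{\bbeta\in N_n(\delta)}\|\bV_n(\bbeta)-\bV_n\|\to0 .
\]
\end{condition}

\begin{condition} \label{cond3}
For some constants $c_1,c_2>0$ and some sequence $\delta_n\to\infty$, the
function $\pi_n$ in (\ref{prior}) satisfies $\pi_n\le c_2$ on $\mathbb{R}^d$
and $\pi_n\ge c_1$ on $N_n(2\delta_n)$.
\end{condition}

\begin{condition} \label{cond4}
The sequences $\sum_{i=1}^n(\bx_i^T\bB_n^{-1}\bx_i)^{3/2}E|Y_i-EY_i|^3$ and
$E\|\bB_n^{-1/2}\bA_n(\hbbeta_n-\bbeta_{n,0})\|^3$ are bounded.
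\end{condition}

For each expansion, the conditions we use follow from those imposed by Lv and
Liu (2014). Condition \ref{cond1} is their Condition 1. The first half of
Condition \ref{cond2} follows from their Condition 2. The second half follows
from their Condition 5, which requires $\rho_n(2\delta_n)\to0$, and also from
their Condition 3 on taking $\bbeta_1=\dots=\bbeta_d$ there. Condition
\ref{cond3} is part of their Condition 5. Condition \ref{cond4} follows from
their Condition 4 and the moment bound in their Condition 6.

\subsection{A uniform approximation of the likelihood} \label{sec4.2}

For $\bt\in\mathbb{R}^d$, define
\[
\bbeta_n(\bt)=\bbeta_{n,0}+\bA_n^{-1/2}\bt,\qquad
K_n(\bt)=\eta_n(\bbeta_{n,0})-\eta_n(\bbeta_n(\bt)),\qquad
\bZ_n=\bA_n^{-1/2}\bX^T(\bY-E\bY).
\]
The function $K_n$ is deterministic and convex, with minimum $K_n(\bzero)=0$.
Since $\ell_n(\bY,\bbeta)-\eta_n(\bbeta)=(\bY-E\bY)^T\bX\bbeta$, we have the
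identity
\begin{equation} \label{identity}
\ell_n(\bY,\bbeta_n(\bt))-\ell_n(\bY,\bbeta_{n,0})=\bZ_n^T\bt-K_n(\bt).
\end{equation}
As a function of $\bt$, the likelihood is therefore proportional to
\[
L_n(\bt)=\exp\{\bZ_n^T\bt-K_n(\bt)-\|\bZ_n\|^2/2\}.
\]

\begin{proposition} \label{prop1}
Under Conditions \ref{cond1} and \ref{cond2}, there are random variables
$\Delta_n\in[0,\infty]$ that tend to zero in probability and satisfy
\begin{equation} \label{key}
\bigl|L_n(\bt)-e^{-\|\bt-\bZ_n\|^2/2}\bigr|\le\Delta_n\,e^{-\|\bt\|}
\qquad\text{for all }\bt\in\mathbb{R}^d .
\end{equation}
\end{proposition}

\section{An example} \label{sec5}

Take $d=1$, $b(\theta)=\theta^2/2$, covariates $x_i\ge1$, independent
$N(0,\sigma^2)$ responses, and the uniform prior on $[-1/2,1/2]$. Then
$\beta_{n,0}=0$, $A_n=\sum_i x_i^2\ge n$, $B_n=\sigma^2A_n$, and
$V_n(\beta)=\sigma^{-2}$ for all $\beta$. With the density read as that of
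$\beta$, Conditions 1, 2 and 5 of Lv and Liu (2014) hold for $c_1=c_2=1$ and
$\delta_n=\sigma n^{1/4}/4$. Since $\widehat\beta_n\sim N(0,\sigma^2/A_n)$,
\[
S(\bY,\fM;F_n)-\ell_n(\bY,\widehat\beta_n)-\log\alpha_\fM
=\log\int_{-1/2}^{1/2}e^{-A_n(\beta-\widehat\beta_n)^2/2}\,d\beta
=\frac12\log\frac{2\pi}{A_n}+o_P(1).
\]
This agrees with (\ref{general}) for $\kappa_n=1$. The right side of
(\ref{gbic}), however, exceeds the left side by
$\frac12\log(\sigma^2A_n/n)+o_P(1)$. For $x_i=1$ the excess tends to
$\log\sigma$, which is nonzero whenever the model is misspecified. For $x_i=i$
it is $\log n+O_P(1)$, which no choice of $c_1$ and $c_2$ can absorb.

\section{Discussions} \label{sec6}

Several of the original assumptions have disappeared along with the steps that
used them. Theorem \ref{thm1} does not assume that $\delta_n$ grows faster than
$(\log n)^{1/2}$, that $\|\bV_n\|$ grows at most polynomially, or that the
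smallest eigenvalue of $\bB_n$ diverges. Its proof does not use independence of
the responses. Theorem \ref{thm2} needs neither third derivatives of $b$ nor
asymptotic normality of the QMLE. Like the original results, both theorems
concern fixed $d$.

Formula (\ref{general}) also shows that $\bB_n$ enters the determinant in the
GBIC only through the scale $\kappa_n$ of the prior. This accounts for its
absence from the expansion of Eguchi (2016, Theorem 3.2), where the prior is
fixed, and for the remark of Bhattacharya and Pati (2020) that no sandwich
covariance term arises in their bounds.

\appendix

\section{Proofs} \label{secA}

\subsection{Proof of Proposition \ref{prop1}} \label{secA.1}

Condition \ref{cond2} gives $\bA_n\succeq c\bB_n$, or equivalently
$c^{-1}I_d\succeq\bA_n^{-1/2}\bB_n\bA_n^{-1/2}=\mathrm{cov}(\bZ_n)$. Hence
\begin{equation} \label{basic}
\bbeta_n(\bt)\in N_n(c^{-1/2}\|\bt\|)\qquad\text{and}\qquad
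E\|\bZ_n\|^2=\tr(\bH_n)\le d/c .
\end{equation}
Fix $R>0$. For $\|\bt\|\le R$ put $\bu=\bB_n^{1/2}\bA_n^{-1/2}\bt$, so that
$\bu^T\bV_n\bu=\|\bt\|^2$ and $\|\bu\|^2\le R^2/c$. Since $K_n$ and its
gradient vanish at $\bzero$, Taylor's theorem gives
$K_n(\bt)=\frac12\bu^T\bV_n(\bbeta_n(s\bt))\bu$ for some $s\in(0,1)$. Therefore
\begin{equation} \label{local}
\sup_{\|\bt\|\le R}\bigl|K_n(\bt)-\|\bt\|^2/2\bigr|
\le\frac{R^2}{2c}\,\rho_n(c^{-1/2}R)\to0 .
\end{equation}

We claim that for every fixed $M>0$,
\begin{equation} \label{weighted}
\varepsilon_n(M)=\sup_{\bt\in\mathbb{R}^d}
e^{M\|\bt\|}\bigl|e^{-K_n(\bt)}-e^{-\|\bt\|^2/2}\bigr|\to0 .
\end{equation}
Take any $R\ge4(M+1)$. By (\ref{local}), the supremum over $\|\bt\|\le R$ tends
to zero, and $K_n\ge R^2/4$ on the sphere of radius $R$ for large $n$. For such
$n$ and $\|\bt\|>R$, convexity and $K_n(\bzero)=0$ give
\[
K_n(\bt)\ge\frac{\|\bt\|}{R}\,K_n\Bigl(\frac{R\bt}{\|\bt\|}\Bigr)
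\ge\frac R4\|\bt\|\ge(M+1)\|\bt\| .
\]
The same lower bound holds for $\|\bt\|^2/2$, so the supremum over $\|\bt\|>R$
is at most $e^{-R}$. Thus $\limsup_n\varepsilon_n(M)\le e^{-R}$, and letting
$R\to\infty$ proves (\ref{weighted}).

Now
\[
L_n(\bt)-e^{-\|\bt-\bZ_n\|^2/2}
=e^{\bZ_n^T\bt-\|\bZ_n\|^2/2}\bigl\{e^{-K_n(\bt)}-e^{-\|\bt\|^2/2}\bigr\},
\]
and the first factor is at most $e^{\|\bZ_n\|\|\bt\|}$. So (\ref{key}) holds
with $\Delta_n=\varepsilon_n(\|\bZ_n\|+1)$. Since $\varepsilon_n(\cdot)$ is
nondecreasing, (\ref{basic}) and Markov's inequality give
$P\{\Delta_n>\varepsilon_n(M+1)\}\le d/(cM^2)$ for every $M>0$. By
(\ref{weighted}), $\Delta_n\to0$ in probability. \hfill$\square$

\subsection{Proof of Theorem \ref{thm1}} \label{secA.2}

When $\Delta_n<\infty$, inequality (\ref{key}) shows that the positive
continuous function $L_n$ vanishes at infinity. It therefore has a maximizer,
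which is unique because $\ell_n(\bY,\cdot)$ is strictly concave. Since $L_n$ is
proportional to the likelihood, the substitution $\bbeta=\bbeta_n(\bt)$ gives
\begin{equation} \label{ratio}
S(\bY,\fM;F_n)=\ell_n(\bY,\hbbeta_n)
+\log\frac{\alpha_\fM\,\kappa_n}{|\bA_n|^{1/2}}
+\log\frac{\int L_n(\bt)\,\pi_n(\bbeta_n(\bt))\,d\bt}{\max_{\bt}L_n(\bt)} .
\end{equation}
Let $a_n$ be the average of $\pi_n(\bbeta_n(\bt))$ over
$\bt\sim N(\bZ_n,I_d)$, with the data held fixed. Taking maxima in (\ref{key}),
and integrating (\ref{key}) against $\pi_n(\bbeta_n(\bt))\le c_2$, we obtain
\begin{equation} \label{two}
\Bigl|\max_{\bt}L_n(\bt)-1\Bigr|\le\Delta_n,\qquad
\Bigl|\int L_n(\bt)\,\pi_n(\bbeta_n(\bt))\,d\bt-(2\pi)^{d/2}a_n\Bigr|
\le c_2\Delta_n\int e^{-\|\bt\|}\,d\bt .
\end{equation}
By (\ref{basic}) and Condition \ref{cond3}, $\pi_n(\bbeta_n(\bt))\ge c_1$
whenever $\|\bt\|^2\le4c\delta_n^2$. Markov's inequality for $\|\bt\|^2$ under
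$N(\bZ_n,I_d)$ then yields
\[
c_2\ge a_n\ge c_1\Bigl(1-\frac{d+\|\bZ_n\|^2}{4c\delta_n^2}\Bigr)=c_1-o_P(1).
\]
Set $c_n=\max(a_n,c_1)\in[c_1,c_2]$. Then $a_n=c_n+o_P(1)$, so by (\ref{two})
the last ratio in (\ref{ratio}) equals $(2\pi)^{d/2}c_n\{1+o_P(1)\}$. This
proves (\ref{general}). Expansion (\ref{gbic}) follows because
$|n^{-1}\bB_n|/|\bA_n|=n^{-d}|\bH_n|$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}} \label{secA.3}

Let $\hbt_n=\bA_n^{1/2}(\hbbeta_n-\bbeta_{n,0})$. By (\ref{key}) and the first
bound in (\ref{two}), which does not involve the prior, we have
$|L_n(\hbt_n)-1|\le\Delta_n$ and $e^{-\|\hbt_n-\bZ_n\|^2/2}\ge1-2\Delta_n$.
Thus $\log L_n(\hbt_n)=o_P(1)$ and $\hbt_n=\bZ_n+o_P(1)$. As $\bZ_n=O_P(1)$, it
follows that
\begin{equation} \label{inprob}
\bZ_n^T\hbt_n-\|\bZ_n\|^2=o_P(1),\qquad
K_n(\hbt_n)-\|\bZ_n\|^2/2=o_P(1).
\end{equation}

To pass to expectations, we bound the third moments of $\hbt_n$ and $\bZ_n$.
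From $\bB_n^{-1}\succeq c\bA_n^{-1}$ we get
\[
c\|\hbt_n\|^2\le\|\bB_n^{-1/2}\bA_n(\hbbeta_n-\bbeta_{n,0})\|^2,\qquad
c\|\bA_n^{-1/2}\bx_i\|^2\le\bx_i^T\bB_n^{-1}\bx_i .
\]
The first bound and Condition \ref{cond4} give $E\|\hbt_n\|^3=O(1)$. The
inequality of Rosenthal (1970) states that, for independent real random
variables $\zeta_i$ with mean zero and an absolute constant $C_0$,
\[
E\Bigl|\sum_i\zeta_i\Bigr|^3\le
C_0\Bigl\{\Bigl(\sum_iE\zeta_i^2\Bigr)^{3/2}+\sum_iE|\zeta_i|^3\Bigr\}.
\]
Apply it to each coordinate of $\bZ_n=\sum_i\bA_n^{-1/2}\bx_i(Y_i-EY_i)$. The
second bound, (\ref{basic}) and Condition \ref{cond4} then give
$E\|\bZ_n\|^3=O(1)$.

Since $\ell_n(\bY,\hbbeta_n)\ge\ell_n(\bY,\bbeta_{n,0})$, identity
(\ref{identity}) shows that
$0\le K_n(\hbt_n)\le\bZ_n^T\hbt_n\le\|\bZ_n\|\|\hbt_n\|$. By the
Cauchy--Schwarz inequality, both differences in (\ref{inprob}) are bounded in
$L^{3/2}$. They are therefore uniformly integrable, and their means tend to
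zero. With $E\|\bZ_n\|^2=\tr(\bH_n)$ and (\ref{identity}), this gives
\[
E\{\ell_n(\bY,\hbbeta_n)-\eta_n(\hbbeta_n)\}=E(\bZ_n^T\hbt_n)=\tr(\bH_n)+o(1),
\qquad D=EK_n(\hbt_n)=\tfrac12\tr(\bH_n)+o(1),
\]
which is (\ref{gaic}). Substituting $\log\alpha_\fM=\log C-D$ in (\ref{gbic})
gives (\ref{gbicp}). \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Akaike, H. (1973) Information theory and an extension of the maximum
likelihood principle. In \emph{Proc. 2nd Int. Symp. Information Theory},
267--281. Budapest: Akad\'emiai Kiad\'o.

\item Bhattacharya, A. and Pati, D. (2020) Nonasymptotic Laplace approximation
under model misspecification. arXiv:2005.07844.

\item Brunel, V.-E. (2026) Bernstein--von Mises theorem for log-concave
posteriors. arXiv:2602.10256.

\item Cule, M. and Samworth, R. (2010) Theoretical properties of the
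log-concave maximum likelihood estimator of a multidimensional density.
\emph{Electron. J. Statist.}, \textbf{4}, 254--270.

\item Demirkaya, E., Feng, Y., Basu, P. and Lv, J. (2018) Large-scale model
selection with misspecification. arXiv:1803.07418.

\item Eguchi, S. (2016) Model comparison for generalized linear models with
dependent observations. arXiv:1601.01082.

\item Hjort, N. L. and Pollard, D. (1993) Asymptotics for minimisers of convex
processes. Technical report; arXiv:1107.3806.

\item Ibragimov, I. A. and Has'minskii, R. Z. (1981) \emph{Statistical
Estimation: Asymptotic Theory}. New York: Springer.

\item Lv, J. and Liu, J. S. (2014) Model selection principles in misspecified
models. \emph{J. R. Statist. Soc.} B, \textbf{76}, 141--167. Cited from the
arXiv version, arXiv:1005.5483.

\item Miller, J. W. (2021) Asymptotic normality, concentration, and coverage of
generalized posteriors. \emph{J. Mach. Learn. Res.}, \textbf{22};
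arXiv:1907.09611.

\item Rosenthal, H. P. (1970) On the subspaces of $L^p$ ($p>2$) spanned by
sequences of independent random variables. \emph{Israel J. Math.}, \textbf{8},
273--303.

\item Rossell, D. and Rubio, F. J. (2019) Additive Bayesian variable selection
under censoring and misspecification. arXiv:1907.13563.

\item Schuhmacher, D., H\"usler, A. and D\"umbgen, L. (2011) Multivariate
log-concave distributions as a nearly parametric model. \emph{Statist. Risk
Model.}, \textbf{28}, 277--295.

\item Schwarz, G. (1978) Estimating the dimension of a model. \emph{Ann.
Statist.}, \textbf{6}, 461--464.

\item Spokoiny, V. (2022) Finite samples inference and critical dimension for
stochastically linear models. arXiv:2201.06327.

\item Takeuchi, K. (1976) Distribution of information statistics and a
criterion of model fitting (in Japanese). \emph{Suri-Kagaku}, \textbf{153},
12--18.

\end{list}

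\end{document}
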